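# On the Convergence of Nesterov's Method Without Convexity: Witness Fields As Lyapunov Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Nesterov's accelerated gradient method and its continuous limit $\ddot x+\frac{\alpha}{t}\dot x+\nabla f(x)=0$ for real analytic functions $f$ that need not be convex. We show that for $\alpha>2$ every bounded trajectory has finite length and converges to a critical point, and that its energy decays faster than $t^{-2}$. The discrete method converges at rate $o(k^{-2})$ from a neighborhood of every local minimizer, however degenerate, without restarts or safeguards. Both results cover the classical value $\alpha=3$, and the threshold $2$ is sharp for finite length of the flow. The proofs use an analogue of the witness function flow that Mroueh and Nguyen introduced for MMD GANs. We construct a vector field with the same decay and regularity properties at every analytic singularity, and use it as a multiplier in the energy estimate.

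## 1 Introduction

Nesterov's method [1] is gradient descent with a momentum coefficient that tends to one. Its continuous limit [2] is the case $\sigma=1$, $\alpha=3$ of
$$\ddot x+\frac{\alpha}{t^{\sigma}}\,\dot x+\nabla f(x)=0,\qquad t\ge t_0>0. \tag{1}$$
For convex $f$ its convergence is well understood. For nonconvex $f$, the standard setting for convergence theorems is that of analytic or semialgebraic functions. There the Łojasiewicz inequality shows that bounded trajectories converge, both for gradient flow [3] and for constant friction [4].

That argument needs friction that is strong compared with the flatness of $f$, and it does not reach $\alpha/t$. To our knowledge, the following question has remained open for every $\alpha>1$ since the first studies of vanishing friction [5, 6]:

*Does Nesterov's dynamic converge on nonconvex analytic functions, and does it keep its accelerated rate?*

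We answer it using a vector field similar to one in the analysis of MMD GANs by Mroueh and Nguyen [7]. They pull a witness function back to parameter space and obtain a flow along which the objective decays exponentially, up to a defect caused by regularization. We use our field only in the analysis. The algorithm is unchanged.

Our contributions are the following:

- In Section 3 we define witness fields, and state that they exist for every analytic function, with Lipschitz constant arbitrarily close to $1/2$.
- In Section 4 we show that all bounded solutions of (1) converge when $\sigma=1$ and $\alpha>2$, and also when $\sigma<1$. At isolated minimizers we obtain optimal exponents.
- In Section 5 we obtain the same rates for Nesterov's method with a fixed step size, started near an arbitrary local minimizer.
- In Section 6 we construct witness fields by a selection principle that loses no constant factor.
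- Section 7 discusses earlier work, and Section 8 gives examples showing sharpness.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|$ for the operator norm. A set or map is *definable* if it is globally subanalytic.

**Definition 1 (Tame Function).** A function is *tame* on a closed ball $\Omega\subset\mathbb R^n$ if, on a larger concentric closed ball, it is definable and has a Lipschitz gradient. It is *tame* if it is tame on every closed ball.

Real analytic functions are tame, and so are semialgebraic functions with locally Lipschitz gradient. We use the following standard facts.

**Proposition 2** (see [8, 9]).

i) Semialgebraic sets are definable, and so is every set described by a first-order formula in definable sets.

ii) Every definable family of nonempty sets has a definable choice function.

iii) A bounded definable map $g:(0,\varepsilon_0)\to\mathbb R^d$ is given near $0$ by a convergent power series in $\varepsilon^{1/m}$, for some integer $m\geq1$.

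Put $\partial=\varepsilon\frac{d}{d\varepsilon}$. In iii), unless $g$ vanishes near $0$, we have $g=\varepsilon^u(b+o(1))$ with $b\ne0$ and $u\ge0$. We call $u$ the *order* of $g$, and give the zero map order $\infty$. Termwise differentiation shows that $\partial g$ has positive order and that
$$\partial g=u\,g+o(|g|). \tag{2}$$

All remaining proofs are in the Appendix.

## 3 Witness Fields at Singular Points

Consider first $F=\frac12|\mu|^2$, where $\mu(x)$ is the difference between the mean embeddings of a model with parameter $x$ and of a target. Let $J$ be the Jacobian of $\mu$. Up to sign and normalization, the descent field of [7] is
$$X_\beta=\tfrac12J^\top(JJ^\top+\beta I)^{-1}\mu .$$
It satisfies
$$\langle\nabla F,X_\beta\rangle=F-\tfrac\beta2\langle\mu,(JJ^\top+\beta I)^{-1}\mu\rangle,\qquad DX_\beta=\tfrac12J^\top(JJ^\top+\beta I)^{-1}J+O(|\mu|).$$
The first identity is the descent identity of [7]. The leading term of the second has spectrum in $[0,\frac12]$.

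If the Gramian $JJ^\top$ is uniformly invertible, a small $\beta$ makes both error terms small near the zeros of $\mu$. If the Gramian is singular, reducing the defect can make the $O(|\mu|)$ term large. The next definition asks for two similar properties, without a formula.

**Definition 3 (Witness Field).** Let $\Omega_\varepsilon=\{x\in\Omega:F(x)\le\varepsilon\}$. A *$(\delta,\varepsilon)$-witness field* for $F$ is a $(\frac12+\delta)$-Lipschitz map $X:\Omega\to\mathbb R^n$ such that
$$\langle\nabla F(x),X(x)\rangle\ge F(x)-\delta\varepsilon\qquad\text{for all }x\in\Omega_\varepsilon. \tag{3}$$

The next result needs no least squares structure, and $F$ may change sign.

**Theorem 4 (Existence of Witness Fields).** *Let $F$ be tame on $\Omega$, and let $\delta>0$. There are $\kappa\in(0,\frac12)$ and $C>0$ such that, for all small $\varepsilon>0$, there is a $(\delta,\varepsilon)$-witness field with $|X|\le C\varepsilon^\kappa$ on $\Omega_\varepsilon$.*

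*If $F(x)\ge c|x-x^*|^q$ on $\Omega$, with $c>0$ and $q>2$, one can take $\kappa=1/q$.*

## 4 Continuous Descent with Vanishing Friction

Write $a(t)=\alpha t^{-\sigma}$. Along a bounded solution of (1), the quantity $f(x)+\frac12|\dot x|^2$ decreases to a limit $f_\infty$. Put $F=f-f_\infty$ and
$$E=F(x)+\tfrac12|\dot x|^2\ge0,\qquad\text{so that}\qquad\dot E=-a|\dot x|^2. \tag{4}$$

Friction removes only kinetic energy, so we must show that the kinetic part is a large share of $E$. Let $X$ be a $(\delta,\varepsilon)$-witness field on a ball containing the trajectory, and set $W=\langle\dot x,X(x)\rangle$. Once $E\le\varepsilon$, equations (1) and (3) give, almost everywhere,
$$\dot W\le-aW-F+\delta\varepsilon+(\tfrac12+\delta)|\dot x|^2 .$$
Equivalently,
$$E\le(1+\delta)|\dot x|^2+\delta\varepsilon-aW-\dot W. \tag{5}$$
On average, and up to the terms involving $W$, nearly half of the energy or more is kinetic. This leads to our main result.

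**Theorem 5 (Bounded Trajectories Converge).** *Let $f$ be tame. Assume that $\sigma=1$ and $\alpha>2$, or that $0\le\sigma<1$ and $\alpha>0$. Then every bounded solution of (1) has finite length and converges to a critical point $x_\infty$. For some $\rho>1+\sigma$,*
$$0\le f(x(t))-f(x_\infty)+\tfrac12|\dot x(t)|^2=O(t^{-\rho}).$$

*Suppose in addition that, for some $c>0$ and $q>2$,*
$$f(x)-f(x_\infty)\ge c|x-x_\infty|^q\quad\text{near }x_\infty. \tag{6}$$
*If $\sigma=1$, the estimate holds for every $\rho<\alpha$ with $\rho\le\frac{2q}{q-2}$. If $\sigma<1$, it holds for $\rho=\frac{(1+\sigma)q}{q-2}$.*

All solutions are bounded when $f$ is coercive. By the Łojasiewicz growth inequality, (6) holds for some $q$ at every strict local minimizer of a tame function.

## 5 Convergence Of Nesterov's Method Near a Minimizer

**Discrete Time Descent.** Starting from $x_0=x_1$, the method is
$$y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla f(y_k),\qquad k\ge1. \tag{7}$$
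We assume that $\theta_k\in[0,1]$ and $k(1-\theta_k)\to\alpha$. Nesterov's original coefficients and the choice $\theta_k=\frac{k-1}{k+2}$ both have $\alpha=3$.

**Theorem 6.** *Let $f$ be real analytic near a local minimizer $x^*$. Let $\alpha>2$, and let $s>0$ satisfy $s\|\nabla^2f(x^*)\|<1$. For every starting point in some neighborhood of $x^*$, the iterates (7) satisfy $\sum_k|x_{k+1}-x_k|<\infty$ and converge to a local minimizer $x_\infty$. For some $\rho>2$,*
$$0\le f(x_k)-f(x^*)=O(k^{-\rho}).$$
*Under (6), this holds for every $\rho<\alpha$ with $\rho\le\frac{2q}{q-2}$.*

**Remark 1.** Gradient descent has rate $k^{-q/(q-2)}$ on $|x|^q$. For $\alpha>\frac{2q}{q-2}$, Theorem 6 doubles this exponent at every analytic minimizer with that growth.

**Remark 2.** The minimizers may form a singular variety, and $f$ need not be convex near $x^*$. In particular, both theorems apply to the empirical squared MMD with an analytic kernel and generator, with no condition on the Gramian.

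## 6 Witness Fields for a General Tame Function

We construct witness fields first on sets of bounded cardinality, and then everywhere.

**Definition 7 (Radial Map).** An *$\eta$-profile* is a function $\lambda:(0,\infty)\to[0,\frac12]$ with $|\lambda(r)-\lambda(r')|\le\eta|\log(r/r')|$. Given $\lambda$, a map $\xi:S\to\mathbb R^n$ is *$\eta$-radial* if, for distinct $x,y\in S$,
$$|\xi(x)-\xi(y)-\lambda(|x-y|)(x-y)|\le\eta|x-y|. \tag{8}$$

### 6.1 Finitely Many Points

Along a definable arc $x(\varepsilon)$, the chain rule gives $\langle\nabla F(x),\partial x\rangle=\partial[F(x)]$. By (2), $\partial x$ is therefore a natural candidate for $X(x)$. The difference of two arcs at distance $\varepsilon^u$ is dilated by the factor $u$. Distances below $\sqrt\varepsilon$ are immaterial, because $\nabla F$ is Lipschitz. This suggests the profile
$$\lambda_\varepsilon(r)=\min\Big\{\tfrac12,\ \max\Big\{0,\frac{\log r}{\log\varepsilon}\Big\}\Big\}.$$
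It is an $\eta$-profile as soon as $\log(1/\varepsilon)\ge1/\eta$.

**Lemma 8.** *Let $F$ be tame on $\Omega$, and fix $N\in\mathbb N$ and $\eta,\delta>0$. There are $\kappa\in(0,\frac12)$ and $C>0$ such that the following holds for all small $\varepsilon$. Every $S\subset\Omega_\varepsilon$ with at most $N$ points carries a map $\xi$ that is $\eta$-radial for $\lambda_\varepsilon$ and satisfies*
$$\langle\nabla F(x),\xi(x)\rangle\ge F(x)-\delta\varepsilon,\qquad|\xi(x)|\le C\varepsilon^\kappa .$$
*Under the growth condition of Theorem 4, one can take $\kappa=1/q$.*

### 6.2 A Selection Principle Without Loss

A *selection* of a family of sets $G(x)$ is a map $\xi$ with $\xi(x)\in G(x)$.

**Proposition 9.** *For every $n$ and $\delta>0$ there are $N$ and $\eta>0$ with the following property. Let $Z$ be a finite subset of a cube $Q_0\subset\mathbb R^n$, let $G(x)\subset\mathbb R^n$ be convex for $x\in Z$, and let $\lambda$ be an $\eta$-profile. Suppose that every subset of $Z$ with at most $N$ points has an $\eta$-radial selection. Then there is a $(\frac12+\delta)$-Lipschitz map $X:Q_0\to\mathbb R^n$ with $X(x)\in G(x)$ for all $x\in Z$.*

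The constant matters. A Lipschitz constant $K$ would give Theorem 5 only for $\alpha>2K+1$, so the classical case $\alpha=3$ requires $K<1$.

## 7 Related Work

**Convex Objectives.** Convergence for $\alpha>3$ is proved in [10, 11], and for $\alpha=3$ in [12, 13]. Aujol, Dossal and Rondepierre [14] obtain the exponent $2q/(q-2)$ for convex functions under growth and flatness conditions. These analyses pair the velocity with $x-x^*$, as does the extension to quasar-convex functions [15]. A witness field takes the place of this vector.

**Nonconvex Objectives.** Constant friction is treated in [4, 16] by pairing the velocity with $\nabla f$. Cabot, Engler and Gadat [5] study vanishing friction, with nonconvex results for finitely many critical points and in dimension one. Haraux and Jendoubi [6] allow friction that decays slowly relative to the Łojasiewicz exponent. Other convergence theorems add a constant to the friction [17], or keep the momentum coefficient away from one [18, 19].

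Acceleration near minimizers with quadratic growth is proved in [20, 21]. Jin, Netrapalli and Jordan [22] use the same discrete energy as we do, and keep it monotone by negative curvature steps. The Polyak–Łojasiewicz inequality alone does not permit acceleration uniformly over a function class [23]. This is consistent with our results, whose constants depend on $f$.

**Vector Fields and Selections.** The pairing $\langle\dot x,X\rangle$ is the virial of classical mechanics. Palamodov [24] used fields adapted to analytic potentials to study instability of equilibria, and Lipschitz fields adapted to singular sets go back to Mostowski [25].

Finiteness principles for selections of convex sets are proved by Fefferman, Israel and Luli [26] and by Fefferman and Shvartsman [27]. They lose a factor depending on the dimension. Our proof of Proposition 9 follows their scheme of Helly's theorem, stopping cubes and induction. The new ingredient is hypothesis (8), which survives the induction and removes that factor.

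## 8 Examples

**Finite Length.** For $f(x)=\frac12x^2$ and $\sigma=1$, equation (1) is solved by Bessel functions. A nonzero solution has $\dot x=t^{-\alpha/2}(b\cos(t+\varphi)+o(1))$ with $b\ne0$, and its energy is of order $t^{-\alpha}$. Its length is infinite for $\alpha\le2$, and no exponent $\rho>\alpha$ is possible.

**Flat Minima.** Let $f(x)=|x|^q$, $\sigma=1$ and $\alpha>\frac q{q-2}$. For a suitable $b>0$, the curve $x(t)=bt^{-2/(q-2)}$ solves (1). Hence the exponent $\frac{2q}{q-2}$ cannot be improved.

**Weak Friction.** Let $f(x)=(|x|^2-1)^2$ on $\mathbb R^2$ and $\sigma=1$. A solution with $f(x)+\frac12|\dot x|^2<1$ stays in an annulus, and its angular momentum is $bt^{-\alpha}$. If $b\ne0$ and $\alpha\le1$, it winds forever and does not converge.

## 9 Conclusion

A field with the two properties of the witness flow of [7] exists at every analytic singularity. It shows that Nesterov's dynamic converges, at an accelerated rate, without convexity. Our discrete theorem is local, and our constants are not effective. We also leave open whether all bounded trajectories converge for $1<\alpha\le2$, where their length can be infinite.

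## References

[1] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

[2] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.

[3] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[4] A. Haraux, M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations*, 1998.

[5] A. Cabot, H. Engler, S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. AMS*, 2009.

[6] A. Haraux, M. A. Jendoubi. Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. *Evol. Equ. Control Theory*, 2013.

[7] Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402, 2020.

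[8] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. AMS*, 1986.

[9] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

[10] A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 2015.

[11] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 2018.

[12] U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint, 2025.

[13] R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[14] J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.*, 2019.

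[15] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

[16] P. Bégout, J. Bolte, M. A. Jendoubi. On damped second-order gradient systems. *J. Differential Equations*, 2015.

[17] R. I. Boţ, E. R. Csetnek, S. C. László. A second-order dynamical approach with variable damping to nonconvex smooth minimization. *Appl. Anal.*, 2020.

[18] S. C. László. Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization. *Math. Program.*, 2021.

[19] C. Josz, L. Lai, X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. *SIAM J. Optim.*, 2023.

[20] S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint, 2024.

[21] K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. *ICLR*, 2025.

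[22] C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

[23] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

[24] V. P. Palamodov. Stability of motion and algebraic geometry. *AMS Transl. Ser. 2*, 168, 1995.

[25] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 1985.

[26] C. Fefferman, A. Israel, G. K. Luli. Finiteness principles for smooth selection. *GAFA*, 2016.

[27] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA*, 2018.

## Appendix A: Proofs

The proofs follow the order of the statements. Lemma 8 and Proposition 9, proved in A.4, do not depend on A.1–A.3.

### A.1 Witness Fields at Singular Points

**Proof of Theorem 4.** Take $N,\eta$ from Proposition 9, and then $\kappa,C$ from Lemma 8. Fix a small $\varepsilon$ and a cube $Q_0\supset\Omega$. We may assume $\Omega_\varepsilon\ne\emptyset$. For $x\in\Omega_\varepsilon$ put
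$$G(x)=\{u:\ \langle\nabla F(x),u\rangle\ge F(x)-\delta\varepsilon,\ \ |u|\le C\varepsilon^\kappa\}.$$

Apply Proposition 9 to an increasing sequence of finite sets whose union is dense in $\Omega_\varepsilon$. The resulting maps are uniformly bounded and $(\frac12+\delta)$-Lipschitz, so a subsequence converges uniformly. The limit satisfies both inequalities on a dense subset of $\Omega_\varepsilon$, and hence on $\Omega_\varepsilon$. ∎

### A.2 Continuous Descent with Vanishing Friction

Both convergence theorems use the following recursion.

**Lemma 10.** *Given $0<p<\alpha'$, there is $\delta\in(0,\frac12)$ with the following property. Let $\kappa\in(0,\frac12)$, $b>0$, $C_0>0$ and $\rho=\min\{p,\frac b{1-2\kappa}\}$. Suppose that $1\le T<T'\le(1+\delta+\delta^2)T$, that $0\le E'\le E$, and that*
$$E'\le\frac{1+4\delta}{\alpha'\delta}(E-E')+2\delta E+C_0E^{\kappa+1/2}T^{-b/2}. \tag{9}$$
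*Then $T'^\rho E'\le\max\{T^\rho E,B\}$, where $B=2^\rho(C_0/\delta)^{2/(1-2\kappa)}$.*

*Proof.* Suppose that the last term of (9) is at most $\delta E$. With $\gamma=\alpha'\delta/(1+4\delta)$ we get
$$E'\le\frac{1+3\delta\gamma}{1+\gamma}E=\big(1-\alpha'\delta+O(\delta^2)\big)E .$$
For $\delta$ small in terms of $p$ and $\alpha'$, this is at most $(1+\delta+\delta^2)^{-p}E\le(T/T')^\rho E$.

Otherwise $E^{1-2\kappa}\le(C_0/\delta)^2T^{-b}$. Since $T'\le2T$, this gives $T'^\rho E'\le B$. ∎

**Proof of Theorem 5.** Choose $1+\sigma<p<\alpha'$ such that $t\,a(t)\ge\alpha'$ for large $t$. If $\sigma=1$, any $p\in(2,\alpha)$ is allowed. If $\sigma<1$, any $p>1+\sigma$ is allowed. Take $\delta$ from Lemma 10. Take $\kappa$ from Theorem 4, applied to $F=f-f_\infty$ on a ball containing the trajectory.

Let $T$ be large, and put $\varepsilon=E(T)$. If $\varepsilon=0$, the solution is at rest from then on, by (4). Otherwise let $X$ be the witness field at level $\varepsilon$. For $t\ge T$, inequality (5) holds and $|W|\le C\varepsilon^\kappa|\dot x|$. Put
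$$h=\delta T,\qquad T'=T+h,\qquad E'=E(T'),\qquad m=\frac1h\int_T^{T'}|\dot x|^2\,dt .$$
By (4) we have $m\le(\varepsilon-E')/(h\,a(T'))$. Therefore
$$m\le\frac{1+\delta}{\alpha'\delta}(\varepsilon-E')\qquad\text{and}\qquad m\le C\varepsilon T^{\sigma-1}. \tag{10}$$

Let $\chi$ vanish at $T$ and $T'$, equal $1$ on $[T+\delta h,T'-\delta h]$, and be affine on the two remaining intervals. Then $\int\chi=(1-\delta)h$, and $|\dot\chi|+a\le CT^{-\sigma}$ on $[T,T']$. Multiply (5) by $\chi/h$ and integrate. Integrating the $\dot W$ term by parts and using the Cauchy–Schwarz inequality, we obtain
$$(1-\delta)E'\le(1+\delta)m+\delta\varepsilon+CT^{-\sigma}\varepsilon^\kappa\sqrt m .$$

Together with (10) and $E'\le\varepsilon$, this gives (9) with $b=1+\sigma$ and with $C_0$ independent of $T$. Apply Lemma 10 along the times $(1+\delta)^jT$. Since $E$ is monotone,
$$E(t)=O(t^{-\rho}),\qquad\rho=\min\Big\{p,\frac{1+\sigma}{1-2\kappa}\Big\}>1+\sigma .$$

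Using (4) once more,
$$\int_T^{2T}|\dot x|\,dt\le\Big(\frac{T\,E(T)}{a(2T)}\Big)^{1/2}=O\big(T^{(1+\sigma-\rho)/2}\big).$$
This is summable over dyadic $T$. Hence the length is finite and $x(t)$ has a limit $x_\infty$.

Since $\ddot x$ is bounded and $\dot x$ is integrable, $\dot x\to0$. Then $\ddot x\to-\nabla f(x_\infty)$, and this limit must vanish. Also $f_\infty=f(x_\infty)$.

Under (6), repeat the argument on a small ball about $x_\infty$, where $\kappa=1/q$. ∎

### A.3 Convergence Of Nesterov's Method Near a Minimizer

**Proof of Theorem 6.** Put $F=s(f-f(x^*))$. Choose $R>0$ such that, on a neighborhood of $\bar B(x^*,2R)$, the function $F$ is analytic, $F\ge0$ and $\|\nabla^2F\|\le L<1$. Let $\Omega=\bar B(x^*,R)$. For $x\in\Omega$ we have
$$|\nabla F(x)|^2\le2F(x),\qquad\nabla^2F(x)\succeq-C\sqrt{F(x)}\,I. \tag{11}$$
The first bound follows from $F(x-\nabla F(x))\ge0$. The second is clear when $F(x)=0$. Otherwise take a unit vector $e$ and $h=\min\{F(x)^{1/4},R\}$ in
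$$0\le F(x+he)+F(x-he)\le2F(x)+h^2\langle e,\nabla^2F(x)e\rangle+Ch^4 .$$

*Step 1: dissipation.* Put $v_k=x_k-x_{k-1}$, $g_k=\nabla F(y_k)$ and $E_k=F(x_k)+\frac12|v_k|^2$. Then $v_{k+1}=\theta_kv_k-g_k$.

Suppose that $x_k,y_k\in\Omega$. The first bound in (11) gives $F\le2E_k$ on the segment $[x_k,y_k]$. The second then gives
$$F(y_k)\le F(x_k)+\theta_k\langle g_k,v_k\rangle+C\sqrt{E_k}\,|v_k|^2 .$$
We also have $F(x_{k+1})\le F(y_k)-(1-\frac L2)|g_k|^2$. Adding $\frac12|v_{k+1}|^2$ yields
$$E_k-E_{k+1}\ge\Big(\frac{1-\theta_k^2}2-C\sqrt{E_k}\Big)|v_k|^2+\frac{1-L}2|g_k|^2 .$$

Fix $2<p<\alpha'<\alpha$. Call an index $k$ *controlled* if $x_k,y_k\in\Omega$ and $C\sqrt{E_k}\le(\alpha-\alpha')/(2k)$, with $C$ as in the last display. For all large controlled $k$,
$$E_k-E_{k+1}\ge\frac{\alpha'}k|v_k|^2+\frac{1-L}2|g_k|^2. \tag{12}$$

*Step 2: one block.* Take $\delta$ from Lemma 10 and $\kappa$ from Theorem 4. Let $K$ be large, $h=\lceil\delta K\rceil$ and $K'=K+h$. Suppose that all $k\in[K,K']$ are controlled. We claim that (9) holds with $(T,T',E,E')=(K,K',E_K,E_{K'})$, with $b=2$, and with a fixed $C_0$.

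We may assume $E_K>0$. Let $X$ be the witness field at level $\varepsilon=2E_K$. All the points $y_k$ of the block lie in $\Omega_\varepsilon$. Hence $W_k=\langle v_k,X(y_k)\rangle$ satisfies $|W_k|\le CE_K^{\kappa+1/2}$. Since $y_{k+1}-y_k=\theta_{k+1}v_{k+1}-g_k$, we have for $K\le k<K'$
$$W_{k+1}\le\theta_kW_k-F(y_k)+2\delta E_K+(\tfrac12+\delta)|v_{k+1}|\big(|v_{k+1}|+|g_k|\big).$$

Now use $F(y_k)\ge E_{k+1}-\frac12|v_{k+1}|^2$, the bound $|v_{k+1}|\le|v_k|+|g_k|$, and Young's inequality. This gives
$$E_{k+1}\le(1+2\delta)|v_k|^2+C_\delta|g_k|^2+2\delta E_K+\theta_kW_k-W_{k+1}.$$
For large $K$, (12) bounds the sum of the first two terms by $(1+2\delta)\frac{K'}{\alpha'}(E_k-E_{k+1})$.

Sum over $K\le k<K'$. The sum $\sum(1-\theta_k)$ over the block is bounded, so the $W$ terms contribute at most $CE_K^{\kappa+1/2}$. The left side is at least $hE_{K'}$. Dividing by $h$ and using $K'/h\le(1+\delta)/\delta$ proves the claim.

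*Step 3: all large indices are controlled.* Let $\rho=\min\{p,\frac2{1-2\kappa}\}>2$ and $B_1=\max\{1,B\}$, with $B$ from Lemma 10. Fix $K_0\ge\delta^{-2}$ large in terms of the constants chosen so far, and put $K_{j+1}=K_j+\lceil\delta K_j\rceil$. By continuity, every starting point close enough to $x^*$ gives $|x_{K_0}-x^*|\le R/4$ and $E_{K_0}\le K_0^{-\rho}$.

We show by induction that, for $k\ge K_0$,
$$|x_k-x^*|\le R/2,\qquad E_k\le2^\rho B_1k^{-\rho}. \tag{13}$$
Suppose that (13) holds for $K_0\le k\le m$. Since $\rho>2$ and $K_0$ is large, these indices are controlled, so $E_k$ is nonincreasing up to $k=m+1$.

Let $K_j\le m$ be the last block endpoint. Step 2 and Lemma 10 give $K_j^\rho E_{K_j}\le B_1$. As $m+1\le2K_j$, the energy bound in (13) follows for $m+1$. Moreover $x_{m+1}\in\bar B(x^*,2R)$, so $F(x_{m+1})\ge0$ and
$$|x_{m+1}-x_{K_0}|\le\sum_{k>K_0}(2^{\rho+1}B_1)^{1/2}k^{-\rho/2}\le R/4 .$$
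This proves (13).

It follows that $\sum|v_k|<\infty$ and that the limit $x_\infty$ satisfies $F(x_\infty)=0$. So $x_\infty$ is a local minimizer.

Finally assume (6). We now know that $k\sqrt{E_k}\to0$. Hence all large indices are controlled, for any $\alpha'<\alpha$ and any small ball $\Omega$ about $x_\infty$. Step 2 and Lemma 10, with $\kappa=1/q$, give the last assertion. ∎

### A.4 Witness Fields for a General Tame Function

**Proof of Lemma 8.** Fix an integer $M\ge3/\eta$ and put $\hat\lambda_\varepsilon=\lfloor M\lambda_\varepsilon\rfloor/M$. This function is semialgebraic in $(\varepsilon,r)$, and it is within $\eta/3$ of $\lambda_\varepsilon$.

Call a tuple $(x_1,\dots,x_N)\in\Omega_\varepsilon^N$ *$l$-solvable* if there are vectors with $|\xi_i|\le l$ such that
$$\langle\nabla F(x_i),\xi_i\rangle\ge F(x_i)-\delta\varepsilon, \tag{14}$$
$$|\xi_i-\xi_j-\hat\lambda_\varepsilon(|x_i-x_j|)(x_i-x_j)|\le\tfrac{2\eta}3|x_i-x_j|. \tag{15}$$
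When $x_i=x_j$, condition (15) means $\xi_i=\xi_j$. Note that (15) implies (8).

Let $\ell(\varepsilon)$ be the infimum of those $l\in(0,1]$ for which every tuple is $l$-solvable, and let $\ell(\varepsilon)=1$ if there is none. The function $\ell$ is definable, and it suffices to prove $\ell(\varepsilon)=O(\varepsilon^\kappa)$.

We may assume that $\ell>0$ near $0$. Definable choice gives arcs $x_i(\varepsilon)\in\Omega_\varepsilon$ forming a tuple that is not $\ell(\varepsilon)/2$-solvable. We solve (14) and (15) along these arcs.

Declare $i\sim j$ if $x_i-x_j$ has order greater than $\frac12$. This is an equivalence relation. Choose $w>\frac12$ smaller than all these orders. Choose one arc in each class, and let $z_i$ be the arc chosen for the class of $i$. Let $\nu_i=\nabla F(z_i)/|\nabla F(z_i)|$, with $\nu_i=0$ if the gradient vanishes. Define
$$\xi_i=\partial z_i+\tfrac12(x_i-z_i)+\varepsilon^w\nu_i=\partial x_i+\varepsilon^w(\nu_i+o(1)).$$

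*Verification of (15).* If $i\sim j$, then $\xi_i-\xi_j=\frac12(x_i-x_j)$. Also $\lambda_\varepsilon(|x_i-x_j|)=\frac12$ for small $\varepsilon$, unless the arcs coincide.

If $i\not\sim j$, the order $u$ of $x_i-x_j$ is at most $\frac12$. By (2),
$$\xi_i-\xi_j=u(x_i-x_j)+o(|x_i-x_j|),$$
while $\lambda_\varepsilon(|x_i-x_j|)\to u$. In both cases (15) holds for small $\varepsilon$.

*Verification of (14).* Put $\varphi=F(x_i(\varepsilon))$. Since $\nabla F(x_i)=\nabla F(z_i)+o(\varepsilon^w)$,
$$\langle\nabla F(x_i),\xi_i\rangle=\partial\varphi+\varepsilon^w|\nabla F(z_i)|(1+o(1))+o(\varepsilon^{2w})\ge\partial\varphi-o(\varepsilon).$$
Let $u$ be the order of $\varphi$. If $u\ge1$, then $\partial\varphi=\varphi+o(\varepsilon)$. If $u<1$, then $\varphi\le\varepsilon$ forces $\varphi<0$, and $\partial\varphi=(u+o(1))\varphi\ge\varphi$. Thus (14) holds for small $\varepsilon$.

It follows that $\ell(\varepsilon)\le2\max_i|\xi_i|$. Each $\partial x_i$ has positive order, so $\ell(\varepsilon)=O(\varepsilon^\kappa)$ for some $\kappa\in(0,\frac12)$. Under the growth condition, $x_i-x^*=O(\varepsilon^{1/q})$, and (2) gives $\xi_i=O(\varepsilon^{1/q})$. ∎

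**Proof of Proposition 9.** We prove a stronger statement by induction on the dimension of the target. Constants $C$ depend only on $n$. Cubes are closed, $r_Q$ is the side of $Q$, and $bQ$ is its concentric dilate.

Let $V\subset\mathbb R^n$ be a subspace with orthogonal projection $P$. Let $Z\subset\mathbb R^n$ be finite, and let $G(x)\subset V$ be convex for $x\in Z$. For maps into $V$, we read (8) with $P(x-y)$ in place of the vector $x-y$.

For $x\in Z$, let $\Gamma_k(x)$ be the set of $u\in V$ with this property: for every $S\subset Z$ with $\#S\le k$, some $\eta$-radial selection on $S\cup\{x\}$ takes the value $u$ at $x$. These sets are convex, decrease with $k$, and lie in $G(x)$. Define also the convex set of matrices
$$\mathcal A_V=\{A=A^\top:\ 0\preceq A\preceq\tfrac12P\}.$$

**Claim.** *For $0\le d\le n$ and $\delta>0$ there are $k$ and $\eta>0$ such that the following holds whenever $\dim V=d$ and $\lambda$ is an $\eta$-profile. Let $Q_0$ be a cube of side $r_0$, let $x_0\in Z\cap11Q_0$, and let $u_0\in\Gamma_k(x_0)$. Then there is a smooth $V$-valued map $X$ near $Q_0$ such that*

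*(a) $X(x)\in G(x)$ for $x\in Z\cap Q_0$;*

*(b) $\operatorname{dist}(DX,\mathcal A_V)\le\delta$ on $Q_0$;*

*(c) $|X-T_0|\le\delta r_0$ on $Q_0$, where $T_0(x)=u_0+\lambda(r_0)P(x-x_0)$.*

The Claim implies the proposition. Take $V=\mathbb R^n$, $N=(n+1)k+1$ and any $x_0\in Z$. The set $\Gamma_k(x_0)$ is an intersection of finitely many convex sets, one for each $S$. Any $n+1$ of them meet, by hypothesis. Helly's theorem gives $\Gamma_k(x_0)\ne\emptyset$, and (b) gives the Lipschitz bound.

For $d=0$, take $k=1$ and $X=0$. Now let $d\ge1$, and let $\tau>0$ be small. Let $k_1$ and $\eta'$ be the constants for dimension $d-1$ and accuracy $\tau$. Put $k_{j+1}=(d+1)k_j+1$ and $k=k_3$. We will take $\eta\le\min\{\tau,\eta'\}$ small in terms of $\tau$ and $\eta'$.

The function $t|\log t|$ is bounded on bounded subsets of $(0,\infty)$. Therefore an $\eta$-radial map satisfies, whenever $|x-y|=O(r)$,
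$$|\xi(x)-\xi(y)-\lambda(r)P(x-y)|\le C\eta r. \tag{16}$$

*Step 1: transfer of values.* Let $u\in\Gamma_{k_{j+1}}(x)$ and $y\in Z$. We show that there is $u'\in\Gamma_{k_j}(y)$ such that the map $x\mapsto u$, $y\mapsto u'$ is $\eta$-radial.

For each $S$ with $\#S\le k_j$, consider the $\eta$-radial selections on $S\cup\{x,y\}$ that equal $u$ at $x$. Their values at $y$ form a convex subset of $V$. Any $d+1$ of these subsets meet, by the choice of $k_{j+1}$. Helly's theorem gives a common point $u'$.

*Step 2: stopping cubes.* Call a dyadic subcube $Q$ of $Q_0$ *good* if
$$\#(Z\cap5Q)\le1,\qquad\text{or}\qquad\operatorname{diam}\Gamma_{k_1}(x)>4\tau r_Q\ \text{ for all }x\in Z\cap5Q.$$
All sufficiently small cubes are good, so the maximal good cubes form a finite partition of $Q_0$. Below, $Q$ and $Q'$ are cubes of this partition. Write $Q^*=\frac98Q$, and let $Q^+$ be the dyadic parent of $Q$. Note that $5Q^+\subset11Q$.

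If $Q^*$ meets $Q'^*$, then $r_{Q'}\ge r_Q/2$. Otherwise $r_{Q'}\le r_Q/4$, so $5Q'^+\subset5Q$ and $Q'^+$ would be good. Hence the cubes $Q^*$ have bounded overlap. There is a smooth partition of unity $\phi_Q\ge0$ near $Q_0$, with $\phi_Q$ supported in $Q^*$ and $|\nabla\phi_Q|\le C/r_Q$ on $Q_0$.

*Step 3: affine approximations.* Choose $x_Q\in Z\cap11Q$, taking it in $5Q$ when possible. Such a point exists, because either $Q=Q_0$ or $Q^+$ is not good. Transfer $u_0$ to a value $u_Q\in\Gamma_{k_2}(x_Q)$, and put
$$T_Q(x)=u_Q+\lambda(r_Q)P(x-x_Q).$$
By (16) and the bound $r_Q\log(r_0/r_Q)\le r_0$,
$$|T_Q-T_0|\le C\eta r_0\quad\text{on }Q^*. \tag{17}$$

Suppose that $Q\ne Q'$ and that $Q^*$ meets $Q'^*$. Since $Q^+$ is not good, some $y\in Z\cap5Q^+$ has $\operatorname{diam}\Gamma_{k_1}(y)\le8\tau r_Q$. Transfer $u_Q$ and $u_{Q'}$ to $y$. By (16), this gives two points of $\Gamma_{k_1}(y)$ within $C\eta r_Q$ of $T_Q(y)$ and $T_{Q'}(y)$ respectively. The linear parts of $T_Q$ and $T_{Q'}$ differ by at most $\eta$. Therefore
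$$|T_Q-T_{Q'}|\le C\tau r_Q\quad\text{on }Q^*. \tag{18}$$

*Step 4: local fields.* Write $r=r_Q$. We construct a smooth $V$-valued map $X_Q$ near $Q^*$ such that
$$X_Q(x)\in G(x)\ \text{ on }Z\cap Q^*,\qquad\operatorname{dist}(DX_Q,\mathcal A_V)\le\tau\ \text{ and }\ |X_Q-T_Q|\le C\tau r\ \text{ on }Q^*. \tag{19}$$
If $\#(Z\cap5Q)\le1$, take $X_Q=T_Q$.

Otherwise $\Gamma_{k_1}(x_Q)$ is convex, contains $u_Q$, and has diameter greater than $4\tau r$. So it contains $u_Q+2\tau re$ for some unit vector $e\in V$. Let $V'=V\cap e^\perp$, with projection $P'$. We prescribe the component of $X_Q$ along $e$ to be the affine function
$$\psi(x)=\langle T_Q(x),e\rangle+\tau r.$$
The remaining problem has the data
$$Z'=Z\cap5Q,\qquad G'(x)=\{v\in V':\ v+\psi(x)e\in G(x)\}.$$
Write $\Gamma'$ for its sets, defined with tolerance $\eta'$. We check that $P'u_Q\in\Gamma'_{k_1}(x_Q)$.

Let $S\subset Z'$ with $\#S\le k_1$. Take $\eta$-radial selections $\xi^0,\xi^1$ of $G$ on $S\cup\{x_Q\}$, with values $u_Q$ and $u_Q+2\tau re$ at $x_Q$. Put
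$$\zeta=\xi^1-\xi^0,\qquad b=\psi-\langle\xi^0,e\rangle.$$
The map $\zeta$ is $2\eta$-Lipschitz, so $|\zeta-2\tau re|\le C\eta r$. The function $b$ is $(\frac12+\eta)$-Lipschitz, and $|b-\tau r|\le C\eta r$ by (16).

If $\eta/\tau$ is small, the function $\omega=b/\langle\zeta,e\rangle$ therefore takes values in $[0,1]$ and is $C/(\tau r)$-Lipschitz. By convexity, $\xi=\xi^0+\omega\zeta$ is a selection of $G$. It satisfies $\langle\xi,e\rangle=\psi$. Thus
$$P'\xi=P'\xi^0+\omega P'\zeta$$
is a selection of $G'$, with value $P'u_Q$ at $x_Q$.

The first term is $\eta$-radial as a map into $V'$. Since $|P'\zeta|\le C\eta r$, the second term is $C\eta/\tau$-Lipschitz. So $P'\xi$ is $\eta'$-radial if $\eta$ is small enough. This proves $P'u_Q\in\Gamma'_{k_1}(x_Q)$.

The induction hypothesis on the cube $Q^*$ now gives a $V'$-valued map $X'$. Put $X_Q=X'+\psi e$. Then
$$DX_Q=DX'+\lambda(r)ee^\top,\qquad\mathcal A_{V'}+\lambda(r)ee^\top\subset\mathcal A_V .$$
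Properties (a)–(c) of $X'$, together with $|\lambda(\frac98r)-\lambda(r)|\le\eta$, give (19).

*Step 5: gluing.* Put $X=\sum_Q\phi_QX_Q$. Property (a) follows from the convexity of $G(x)$. By (17) and (19), $|X-T_0|\le C\tau r_0$ on $Q_0$.

At a point of $Q'$ we have
$$DX=\sum_Q\phi_Q\,DX_Q+\sum_Q(X_Q-X_{Q'})\nabla\phi_Q^\top .$$
The first sum is within $\tau$ of the convex set $\mathcal A_V$. The second has norm at most $C\tau$, by (18), (19) and bounded overlap. Choosing $\tau$ to be a sufficiently small multiple of $\min\{\delta,1\}$ gives (b) and (c). This proves the Claim and the proposition. ∎
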